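# Sharp Worst-Case GMRES Rates of the Modified Block Preconditioner for Complex Symmetric Indefinite Linear Systems, with an Application to ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case convergence of full GMRES with the exactly applied modified block (MNB) preconditioner for systems with matrix $W+\mathbf iT$, where $W$ is symmetric and $T$ is symmetric positive definite. No commutativity or eigenvector assumption is made. Let $P$ be the preconditioning matrix and $\kappa$ the ratio of the extreme eigenvalues of $P^{-1}T$. For every parameter between these eigenvalues, the worst-case convergence factor over all dimensions is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. At their geometric mean, $O(\kappa^{1/4})$ steps per digit suffice when a parameter-independent coupling constant is bounded, and we find the sharp order of dependence on that constant. If only the spectral radius of $T^{-1}W$ is bounded, by $\tan\theta$, the sharp exponent at this parameter is $\pi/(4(\pi-\theta))$. The analysis also covers GMRES-accelerated ADMM for quadratic problems. Apart from a step-independent prefactor in the residual bound, it proves two rates observed by Zhang and White: $O(\sqrt\kappa)$ for every penalty parameter, and $O(\kappa^{1/4})$ up to a logarithm, with any prescribed probability below one, for the standard parameter and a uniformly random constraint subspace of uniformly random dimension.

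**Keywords** Complex symmetric linear system, block preconditioner, GMRES, optimal parameter, numerical range, ADMM.

**MSC(2010)** 65F08, 65F10, 47A20.

## 1. Introduction

This paper concerns the complex symmetric linear system

$$(W+\mathbf iT)(x-\mathbf iy)=b_2+\mathbf ib_1, \tag{1.1}$$

where $W\in\mathbb R^{n\times n}$ is symmetric and may be indefinite, and $T\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD). Damped time-harmonic wave problems are a typical source. Separating real and imaginary parts gives

$$\mathcal Au=\begin{bmatrix}T&-W\\W&T\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b_1\\b_2\end{bmatrix}=b, \tag{1.2}$$

which is usually solved by preconditioned GMRES [12].

The HSS splitting [2] yields one preconditioner for (1.2). Zhang and Dai [17] relaxed it to the NB preconditioner, and Shen and Shi [14] proposed the variant VHSS. Other approaches can be found in [1, 9]. Bao and Miao [3] inserted an SPD matrix $P$ into the NB preconditioner and obtained

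$$\mathcal P_{MNB}=\begin{bmatrix}\alpha P+T&-W\\W(I+\frac1\alpha P^{-1}T)&T\end{bmatrix},\qquad\alpha>0. \tag{1.3}$$

The choice $P=I$ gives NB. Applying (1.3) requires SPD solves with $\alpha P+T$ and $T+\frac1\alpha WP^{-1}W$. Bao and Miao proved that the stationary iteration always converges, and they left the choice of $P$ and $\alpha$ open.

Their analysis does not give the rate of GMRES. They state that the preconditioned eigenvalues lie in $(0,1]$, relying on [17], and this would suggest Chebyshev acceleration. However, the statement can fail when $W$ and $T$ do not commute (Example 4.1).

The same difficulty arises for the alternating direction method of multipliers (ADMM). For quadratic problems with condition number $\kappa$, Zhang and White [18] observed that GMRES-accelerated ADMM consistently needs $O(\kappa^{1/4})$ steps, although they showed that its worst case is of order $\sqrt\kappa$. Their explanation assumes well-conditioned eigenvectors and favorably placed nonreal eigenvalues. In [19] they suggested, on numerical evidence, that $O(\sqrt\kappa)$ steps suffice for every penalty parameter. For parameters inside the spectral interval they proved $O(\kappa^{2/3})$, again under an eigenvector assumption.

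We treat both methods together. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $P^{-1}T$, and put

$$\kappa=\frac{\mu_{\max}}{\mu_{\min}},\qquad R=\max\Big\{\frac{\alpha}{\mu_{\min}},\frac{\mu_{\max}}{\alpha}\Big\},\qquad\kappa_\alpha=\max\{\kappa,R\},\qquad q(t)=\frac{\sqrt t-1}{\sqrt t+1}. \tag{1.4}$$

We also introduce the *coupling constant*

$$\chi=\big\|P^{-1/2}T(T+WT^{-1}W)^{-1}P^{1/2}\big\|_2 . \tag{1.5}$$

It does not depend on $\alpha$, and it is at most $1$ when $W$, $T$ and $P$ commute. For full GMRES with exact inner solves, and with worst cases taken over all dimensions, we prove the following.

1. The worst-case convergence factor is exactly $q(\kappa_\alpha)$. In particular, it is the same for all $\alpha\in[\mu_{\min},\mu_{\max}]$.
2. Let $\kappa\ge4$ and $\chi_0\ge1$. Over systems with $\chi\le\chi_0$, the worst-case number of steps per digit is of order $\min\{\sqrt{R\chi_0},\sqrt{\kappa_\alpha}\}$, for every $\alpha>0$.
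3. Let $\alpha=\sqrt{\mu_{\min}\mu_{\max}}$. Over systems in which $T^{-1}W$ has spectral radius at most $\tan\theta$, the worst-case number of steps per digit is $\kappa^{\pi/(4(\pi-\theta))+o(1)}$ as $\kappa\to\infty$.

The step counts refer to a weighted residual norm. The Euclidean norm adds a prefactor that is independent of $W$, the dimension and the step.

Section 2 reduces the preconditioned matrix to a product of two symmetric contractions. Section 3 proves the upper and lower bounds. Section 4 applies them to variable-coefficient wave problems and to ADMM, and Section 5 concludes.

## 2. Reduction of the MNB preconditioner

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $C(X)=(I-X)(I+X)^{-1}$. Define

$$B=T^{-1/2}W(\alpha P)^{-1/2},\qquad\widehat S=B^TB,\qquad\widehat T=(\alpha P)^{-1/2}T(\alpha P)^{-1/2},\qquad G=C(\widehat S)C(\widehat T). \tag{2.1}$$

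The product $G$ already appears in the convergence proof of [3], which follows Chen [6].

Set $R_1=\max\{1,\alpha/\mu_{\min}\}$ and $R_2=\max\{1,\mu_{\max}/\alpha\}$. Then

$$R_1^{-1}I\preceq\widehat T\preceq R_2I,\qquad\max\{R_1,R_2\}=R,\qquad R_1R_2=\kappa_\alpha,\qquad\|G\|<1 .$$

Throughout, $\theta\in(0,\pi/2)$ is an angle such that

$$\|T^{-1/2}WT^{-1/2}\|\le\tan\theta, \tag{2.2}$$

and $\gamma(\theta)=\pi/(2(\pi-\theta))\in(1/2,1)$.

Let $r_k=\mathcal P_{MNB}^{-1}(b-\mathcal Au_k)$. *Euclidean GMRES* minimizes $\|r_k\|$ over the usual Krylov space. *Weighted GMRES* minimizes $\|\Theta r_k\|$, where

$$\Theta=\operatorname{diag}\big((\alpha P)^{-1/2}(\alpha P+T),\ T^{1/2}\big).$$

The matrix $\Theta^T\Theta$ involves no square roots. In either case, $\mathrm{RES}_k$ is the relative residual in the norm being minimized. Finally, let

$$\delta_k(G)=\min\{\|p(G)\|:\ \deg p\le k,\ p(1)=1\}.$$

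For real $G$, real and complex polynomials give the same minimum.

**Lemma 2.1.** *The eigenvalues of $\mathcal P_{MNB}^{-1}\mathcal A$ are $1$ and the numbers $(1-\nu)/2$, where $\nu$ is an eigenvalue of $G$. For $k\ge1$, weighted GMRES satisfies $\mathrm{RES}_k\le\delta_{k-1}(G)$. Euclidean GMRES satisfies this bound multiplied by $2\kappa_\alpha\sqrt{\operatorname{cond}(P)}$.*

**Proof.** Let $\mathcal R=\Theta(I-\mathcal P_{MNB}^{-1}\mathcal A)\Theta^{-1}$ map $(v,w)$ to $(v',w')$. By (1.2), (1.3) and (2.1),

$$v'-B^Tw'=\tfrac12\big(I+C(\widehat T)\big)v,\qquad Bv'+w'=\tfrac12B\big(I-C(\widehat T)\big)v .$$

Solving these equations gives

$$\mathcal R=\begin{bmatrix}\frac12(I+G)&0\\-B(I+\widehat S)^{-1}C(\widehat T)&0\end{bmatrix},$$

which proves the first assertion. Since $4\widehat S(I+\widehat S)^{-2}=I-C(\widehat S)^2$,

$$\|v'\|^2+\|w'\|^2=\tfrac14\big(\|v\|^2+2\operatorname{Re}v^*Gv+\|C(\widehat T)v\|^2\big)\le\|v\|^2 .$$

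Thus $\|\mathcal R\|\le1$.

If $\deg p\le k-1$ and $p(1)=1$, then $(1-\lambda)p(1-2\lambda)$ is an admissible residual polynomial. Its value at $I-\mathcal R$ is $\mathcal R\operatorname{diag}(p(G),0)$, whose norm is at most $\|p(G)\|$. The Euclidean bound follows from

$$\operatorname{cond}(\Theta)\le(1+R_2)\sqrt{R_1\operatorname{cond}(P)}\le2\kappa_\alpha\sqrt{\operatorname{cond}(P)}.\qquad\square$$

The next lemma locates the numerical range of

$$Z=(I+G)(I-G)^{-1}.$$

Put $E=(\widehat S+\widehat T)^{-1}$ and $F=\widehat T-\widehat TE\widehat T$. The identities $I-G=2(I+\widehat S)^{-1}(\widehat S+\widehat T)(I+\widehat T)^{-1}$ and $E\widehat S=I-E\widehat T$ give

$$Z=E+F+(\widehat TE-E\widehat T),\qquad 0\preceq E\preceq\widehat T^{-1},\qquad0\preceq F\preceq\widehat T. \tag{2.3}$$

Moreover, $\chi=\|\widehat TE\|$.

**Lemma 2.2.** *Every point $\zeta$ of the numerical range of $Z$ satisfies*

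$$0\le\operatorname{Re}\zeta\le\|E\|+\|F\|\le2R,\qquad|\operatorname{Im}\zeta|\le2\chi,\qquad(\operatorname{Im}\zeta)^2\le4\min\{R_1,R_2\}\operatorname{Re}\zeta, \tag{2.4}$$

*and also $|\operatorname{Im}\zeta|\le\tan\theta\,\operatorname{Re}\zeta$.*

**Proof.** Let $\zeta=v^*Zv$ with $\|v\|=1$. Since $\widehat TE=I-F\widehat T^{-1}$, we have

$$\operatorname{Re}\zeta=v^*Ev+v^*Fv,\qquad\operatorname{Im}\zeta=2\operatorname{Im}v^*\widehat TEv=-2\operatorname{Im}v^*F\widehat T^{-1}v .$$

The first two claims follow. The Cauchy–Schwarz inequality for the forms $E$ and $F$ gives

$$|v^*\widehat TEv|^2\le(v^*\widehat TE\widehat Tv)(v^*Ev)\le R_2\,v^*Ev,$$

$$|v^*F\widehat T^{-1}v|^2\le\big(v^*(\widehat T^{-1}-E)v\big)(v^*Fv)\le R_1\,v^*Fv .$$

This proves the third claim.

By (2.2), $\widehat S\preceq\tan^2\theta\,\widehat T$, and so $\widehat T^{-1}-E\preceq\tan^2\theta\,E$. Hence

$$|\operatorname{Im}\zeta|\le2\tan\theta\sqrt{(v^*Ev)(v^*Fv)}\le\tan\theta\,\operatorname{Re}\zeta.\qquad\square$$

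## 3. Theoretical analysis of the preconditioned GMRES method

For a compact connected set $\Omega$ with more than one point, $g_\Omega$ denotes the Green function, with pole at infinity, of the unbounded component of its complement. We use its standard properties from [10]. In particular, the Bernstein–Walsh inequality states that

$$|p(z)|\le e^{kg_\Omega(z)}\max_\Omega|p|\qquad(\deg p\le k).$$

The first lemma adapts Beckermann's Faber polynomial argument [4] to the inverse of the matrix. Numerical ranges of inverses were used in GMRES analysis by Starke [15].

**Lemma 3.1.** *Let $G$ be any matrix with $\|G\|<1$, let $Z=(I+G)(I-G)^{-1}$, and let $R\ge1$. Suppose that the numerical range of $Z$ lies in $\Omega$.*

*(i) If $1\le s\le R$ and $\Omega=\{0\le\operatorname{Re}\zeta\le2R,\ (\operatorname{Im}\zeta)^2\le4s(\operatorname{Re}\zeta+s)\}$, then*
$$\delta_k(G)\le2\exp\big(-k/(11\sqrt{Rs})\big).$$

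*(ii) If $\Omega=\{0\le\operatorname{Re}\zeta\le2R,\ |\operatorname{Im}\zeta|\le\tan\theta\operatorname{Re}\zeta\}$, then*
$$\delta_k(G)\le2\exp\big(-k\cos\theta/(6R^{\gamma(\theta)})\big).$$

**Proof.** Both sets are convex. We first show that

$$\delta_k(G)\le1/\cosh(kg),\qquad g=g_\Omega(-1). \tag{3.1}$$

It suffices to prove this for small closed neighborhoods of $\Omega$, because their Green functions converge to $g_\Omega$. We may therefore assume that $\partial\Omega$ is a $C^1$ curve and that the numerical range lies in the interior.

On $\partial\Omega$ define the Hermitian matrix measure

$$d\mu=\frac{(\zeta I-Z)^{-1}d\zeta}{2\pi\mathbf i}+\Big(\frac{(\zeta I-Z)^{-1}d\zeta}{2\pi\mathbf i}\Big)^* .$$

If $\mathbf n$ is the outer normal, the density of $\mu$ is congruent to the Hermitian part of $\bar{\mathbf n}(\zeta I-Z)$. By convexity, $\mu$ is positive semidefinite. Its total mass is $2I$.

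Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disk, normalized by $\Phi(-1)=\infty$ and $\Phi(\infty)=e^g$. Subtracting the principal part at $-1$ gives

$$\Phi(\zeta)^k=p_0\big((1+\zeta)^{-1}\big)+h(\zeta),$$

where $\deg p_0\le k$, $p_0(0)=e^{kg}$, and $h$ is analytic outside $\Omega$ with $h(\infty)=0$. On the boundary we have $\overline\Phi=1/\Phi$, and $1/\Phi$ is analytic outside $\Omega$. Cauchy's formula therefore yields

$$\int\Phi^k\,d\mu=p_0\big((I+Z)^{-1}\big)+e^{-kg}I .$$

The left side has norm at most $2$, and $(I+Z)^{-1}=(I-G)/2$. Thus the polynomial

$$p(\nu)=\frac{p_0((1-\nu)/2)+e^{-kg}}{2\cosh(kg)}$$

proves (3.1). It remains to estimate $g$ for the two original sets.

(i) Put $d=4R+s$. For $\zeta\in\Omega$,

$$|\zeta|\le\operatorname{Re}\zeta+2s,\qquad|\zeta-d|\le d-\operatorname{Re}\zeta+\frac{(\operatorname{Im}\zeta)^2}{2(d-\operatorname{Re}\zeta)}\le d-\operatorname{Re}\zeta+2s .$$

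Hence $\Omega$ lies in the ellipse $|\zeta|+|\zeta-d|\le d+4s$. Let $\tau=\sqrt{2s/d}$. On the line $\operatorname{Re}\zeta=-8s$, comparison with the Green function of the ellipse gives

$$g_\Omega\ge\operatorname{arcosh}\Big(1+\frac{16s}d\Big)-\operatorname{arcosh}\Big(1+\frac{4s}d\Big)=2\operatorname{arsinh}2\tau-2\operatorname{arsinh}\tau\ge\frac{2\tau}{\sqrt{1+4\tau^2}}\ge\sqrt{\frac{8s}{13R}} .$$

In the strip $-8s<\operatorname{Re}\zeta<0$, the function $g_\Omega$ is nonnegative and harmonic. Comparing it with a linear function gives

$$g\ge\frac1{8s}\sqrt{\frac{8s}{13R}}=\frac1{\sqrt{104Rs}}\ge\frac1{11\sqrt{Rs}} .$$

(ii) Here $\Omega$ lies in the disk $|\zeta|\le d$, where $d=2R/\cos\theta$. So $g_\Omega\ge\ln2$ on $|\zeta|=2d$. In the domain $|\zeta|<2d$, $|\arg(-\zeta)|<\pi-\theta$, the minimum principle gives

$$g_\Omega(\zeta)\ge\ln2\cdot\operatorname{Re}\big(-\zeta/(2d)\big)^{\gamma(\theta)} .$$

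Consequently $g\ge(\ln2)(2d)^{-\gamma(\theta)}\ge\cos\theta/(6R^{\gamma(\theta)})$. $\square$

The exact convergence factor requires a different argument. We dilate $G$ to a product of two operators, each having at most two spectral points. The construction is in the spirit of Schäffer's dilation [13] and of Boca's free products [5].

**Lemma 3.2.** *Let $U$ and $\widehat T$ be symmetric, with $\|U\|\le1$ and $R_1^{-1}I\preceq\widehat T\preceq R_2I$, where $R_1,R_2\ge1$. Put $t=R_1R_2$ and $G=UC(\widehat T)$. Then*

$$\delta_k(G)\le14\sqrt t\;q(t)^k .$$

**Proof.** If $t=1$, then $G=0$ and the claim is clear. Otherwise put $q=q(t)$, $c_j=(R_j-1)/(R_j+1)$ and $c=c_1+c_2$. Then $-c_2I\preceq C(\widehat T)\preceq c_1I$, and

$$\frac{1+c_1c_2}c=\frac{t+1}{t-1}=\frac{q+q^{-1}}2,\qquad\frac{1-c_1c_2}c=\frac{R_1+R_2}{t-1}. \tag{3.2}$$

*Step 1: dilation.* For $a_1,a_2\ge0$ and $-a_2I\preceq X\preceq a_1I$, define

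$$\mathcal D_{a_1,a_2}(X)=\begin{bmatrix}X&\Delta\\\Delta&(a_1-a_2)I-X\end{bmatrix},\qquad\Delta=\big((a_1I-X)(a_2I+X)\big)^{1/2}.$$

The square of $\mathcal D_{a_1,a_2}(X)-\frac12(a_1-a_2)I$ is $\frac14(a_1+a_2)^2I$.

We define two block diagonal operators on $\ell^2(\mathbb Z;\mathbb C^n)$. In each pair of sites, the site nearer to $0$ is listed first.

- $\widetilde U$ acts on the pairs $\{2j,2j+1\}$. It equals $\mathcal D_{1,1}(U)$ on $\{0,1\}$ and $\mathcal D_{1,1}(0)$ on every other pair.
- $\widetilde C$ acts on the pairs $\{2j-1,2j\}$. It equals $\mathcal D_{c_1,c_2}(C(\widehat T))$ on $\{0,-1\}$ and $\mathcal D_{c_1,c_2}(0)$ on every other pair.

Apply these operators alternately to a vector supported at $0$. Once a component leaves that site, each later factor moves it one site outward, because $\mathcal D_{a_1,a_2}(0)$ has a zero upper left block. It never returns. Hence $G^j$ is the compression to site $0$ of $\widetilde G^j$, where $\widetilde G=\widetilde U\widetilde C$. It follows that $\|p(G)\|\le\|p(\widetilde G)\|$ for every polynomial $p$.

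Write $\widetilde C=\frac12(c_1-c_2)I+\frac c2V$. Both $\widetilde U$ and $V$ are self-adjoint involutions. The operator $G'=(\widetilde C-(c_1-c_2)I)\widetilde U$ therefore satisfies

$$\widetilde GG'=G'\widetilde G=c_1c_2I,\qquad\widetilde G+G'=cY,\qquad\|G'\|\le c, \tag{3.3}$$

where $Y=\frac12(\widetilde UV+V\widetilde U)$ is a self-adjoint contraction.

*Step 2: the polynomials.* Let

$$\phi(w)=\tfrac12\Big(1+w^2+\sqrt{(1+w^2)^2-16c_1c_2w^2/c^2}\Big),\qquad\phi(0)=1 .$$

Since $0\le16c_1c_2/c^2\le4$, the radicand equals $(1-\tau w^2)(1-\bar\tau w^2)$ for some $|\tau|=1$. The absolute values of the Taylor coefficients of $\sqrt{1-z}$ sum to $2$. So the corresponding sum for $\phi$ is at most $3$. Also,

$$\phi^2-(1+w^2)\phi+4c_1c_2w^2/c^2=0. \tag{3.4}$$

Define polynomials $p_k$ of degree at most $k$ by

$$\sum_{k\ge0}p_k(\nu)w^k=\frac{(1-w^2)\phi(w)}{\phi(w)-2w\nu/c}.$$

By (3.3) and (3.4),

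$$(\phi I-2w\widetilde G/c)(\phi I-2wG'/c)=\phi\cdot(I-2wY+w^2I).$$

With $\mathsf T_j$ denoting the Chebyshev polynomials, we obtain

$$\sum_{k\ge0}p_k(\widetilde G)w^k=\big(\phi(w)I-2wG'/c\big)\Big(I+2\sum_{j\ge1}\mathsf T_j(Y)w^j\Big). \tag{3.5}$$

Since $\|\mathsf T_j(Y)\|\le1$, this gives $\|p_k(G)\|\le(3+2)\cdot2=10$.

*Step 3: normalization.* By (3.2), identity (3.5) also holds with $\widetilde G,G',Y$ replaced by the scalars $1$, $c_1c_2$, $(q+q^{-1})/2$. Write

$$m(w)=\phi(w)-2c_1c_2w/c=\sum_j m_jw^j,\qquad\text{so that}\qquad\sum_j|m_j|\le4 .$$

Then

$$p_k(1)=\sum_{j\le k}m_jq^{j-k}+\sum_{j<k}m_jq^{k-j},\qquad\text{whence}\qquad|p_k(1)-m(q)q^{-k}|\le4 .$$

At $w=q$, the roots of (3.4) are $2q/c$ and $2qc_1c_2/c$, and $\phi(q)$ is the larger one. By (3.2),

$$m(q)=\frac{2q(R_1+R_2)}{t-1}\ge\frac{4\sqrt t}{(\sqrt t+1)^2}\ge\frac1{\sqrt t}.$$

After adding a constant of modulus at most $4$, the polynomial $p_k$ takes the value $m(q)q^{-k}$ at $1$ and has norm at most $14$ at $G$. Dividing by that value completes the proof. $\square$

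We can now state the upper bounds.

**Theorem 3.1.** *Let $W$ be real symmetric, let $T$ and $P$ be SPD, let $\alpha>0$, and let $\theta$ satisfy (2.2). Put*

$$N=\min\Big\{\sqrt{R\max\{1,\chi\}},\ \sqrt{\kappa_\alpha}\Big\}.$$

*For every initial residual and every $k\ge0$, weighted GMRES with the MNB preconditioner satisfies*

*(i)* $\ \mathrm{RES}_{k+1}\le14\sqrt{\kappa_\alpha}\;q(\kappa_\alpha)^k$;

*(ii)* $\ \mathrm{RES}_{k+1}\le2\exp\big(-k/(11N)\big)$;

*(iii)* $\ \mathrm{RES}_{k+1}\le2\exp\big(-k\cos\theta/(6R^{\gamma(\theta)})\big)$.

*For Euclidean GMRES, the right sides are multiplied by $2\kappa_\alpha\sqrt{\operatorname{cond}(P)}$.*

**Proof.** By Lemma 2.1 it suffices to bound $\delta_k(G)$. Part (i) follows from Lemma 3.2.

For (ii), take $s=\min\{\max\{1,\chi\},R_1,R_2\}$. Then $1\le s\le R$ and $Rs=N^2$. By (2.4), either $(\operatorname{Im}\zeta)^2\le4s^2$ or $(\operatorname{Im}\zeta)^2\le4s\operatorname{Re}\zeta$ on the numerical range. So Lemma 3.1(i) applies.

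Part (iii) follows from Lemmas 2.2 and 3.1(ii). $\square$

For the lower bounds, fix $0<\mu_{\min}\le\mu_{\max}$ and $\alpha>0$. Call a system of any order *admissible* if $P=I$, $W$ is indefinite, $T$ has these extreme eigenvalues, and $r_0$ is real and nonzero.

**Theorem 3.2.** *The following bounds hold for both weighted and Euclidean GMRES and for every $k\ge1$.*

*(i) Let $1\le\chi_0\le\infty$ and $t=\min\{\kappa_\alpha,\ R\max\{1,\chi_0/3\}\}$. Over admissible systems with $\chi\le\chi_0$,*
$$\sup\mathrm{RES}_k\ge q(t)^k.$$

*(ii) Let $0<\theta'<\theta<\pi/2$. There are constants $c_0$ and $\kappa_0$, depending only on these angles, with the following property. If $\kappa\ge\kappa_0$ and $\alpha=\sqrt{\mu_{\min}\mu_{\max}}$, then over admissible systems satisfying (2.2),*
$$\sup\mathrm{RES}_k\ge\exp\big(-c_0k\,\kappa^{-\gamma(\theta')/2}\big).$$

**Proof.** Call a pair $(W,T)$ a *block* if the spectrum of $T$ lies in $[\mu_{\min},\mu_{\max}]$ and the pair obeys the constraint in question, namely $\chi\le\chi_0$ or (2.2). We may specify a block by $\widehat T$ and $\widehat S$. Indeed, every $\widehat S\succeq0$ is obtained from

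$$W=\alpha\widehat T^{1/2}\big(\widehat T^{-1/2}\widehat S\widehat T^{-1/2}\big)^{1/2}\widehat T^{1/2}.$$

*A general lower bound.* Let $\Sigma$ be a compact connected subset of the open unit disk with more than one point. Suppose that each of its points is a limit of eigenvalues of matrices $G$ belonging to blocks. We claim that

$$\sup\mathrm{RES}_k\ge e^{-kg_\Sigma(1)}. \tag{3.6}$$

The argument is the one used for normal matrices in [7]. Consider polynomials with $\deg p\le k$ and $p(1)=1$. By the characterization of best uniform approximations [11], there are finitely many points $\nu_j\in\Sigma$ and positive weights $\omega_j$ with sum $1$ such that

$$\min_p\sum_j\omega_j|p(\nu_j)|^2=\min_p\max_\Sigma|p|^2 .$$

By the Bernstein–Walsh inequality, this number is at least $e^{-2kg_\Sigma(1)}$. Since it is positive, there are at least $k+1$ distinct points. The left side is then continuous in the $\nu_j$. With an arbitrarily small loss, we may assume that each $\nu_j$ is an eigenvalue for some block.

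Let $z_j$ be an eigenvector of the preconditioned matrix of that block for the eigenvalue $(1-\nu_j)/2$, normalized in the norm being used. Form the direct sum of two copies of each block. Give the two copies the initial residuals $\sqrt{\omega_j}\operatorname{Re}z_j$ and $\sqrt{\omega_j}\operatorname{Im}z_j$. A real residual polynomial $p(1-2\lambda)$ then produces the squared relative residual $\sum_j\omega_j|p(\nu_j)|^2$.

Finally, add two scalar blocks with zero residual, with $T=\mu_{\min}$ and $T=\mu_{\max}$, and with small values of $W$ of opposite signs. The system is now admissible. Direct sums preserve both constraints, so (3.6) follows.

*Proof of (i).* We may assume $t>1$. Put $s=t/R$, so that $1\le s\le\min\{R_1,R_2\}$. Let $(s_1,s_2)=(R,s)$ if $R=R_1$, and $(s_1,s_2)=(s,R)$ otherwise. Set $c_j=(s_j-1)/(s_j+1)$ and

$$\Sigma=\Big[-\frac{R-1}{R+1},\frac{R-1}{R+1}\Big]\cup\big\{|\nu|=\sqrt{c_1c_2}\big\}.$$

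Scalar blocks have $\chi\le1$. Take the extreme eigenvalue of $T$ at which $R$ is attained and vary $W$. This gives a dense subset of the interval. If $s=1$, the interval is all of $\Sigma$.

If $s>1$, let $\widehat T=(t_{ij})$ have order two and eigenvalues $1/s_1$ and $s_2$. Take $\widehat S=\operatorname{diag}(0,\tau)$ and let $\tau\to\infty$. In the limit,

$$G=\operatorname{diag}(1,-1)\,C(\widehat T),\qquad E=\frac{e_1e_1^T}{t_{11}},\qquad Z=\frac1{t_{11}}\begin{bmatrix}1&-t_{12}\\t_{12}&s_2/s_1\end{bmatrix}.$$

The determinant of $G$ is $c_1c_2$. As the eigenvectors of $\widehat T$ rotate, the trace of $G$ runs through $[-c_1-c_2,\,c_1+c_2]$. So every nonreal point of the circle occurs as an eigenvalue.

We check the constraint at these points. Nonreal eigenvalues require $4t_{12}^2>(1-s_2/s_1)^2$. We also have $t_{11}\ge1/s_1$ and $t_{11}^2+t_{12}^2\le s_2t_{11}$. Therefore

$$\chi^2=\frac{t_{11}^2+t_{12}^2}{t_{11}^2}\le\frac{s_2}{t_{11}}\le\min\Big\{Rs,\ \frac{4R^2s^2}{(R-s)^2}\Big\}.$$

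Use the first term if $R\le4s$ and the second otherwise. This gives $\chi\le8s/3<3s\le\chi_0$, so the constraint holds for all large finite $\tau$.

The function $(\nu+c_1c_2/\nu)/(c_1+c_2)$ maps the exterior of $\Sigma$ conformally onto the complement of $[-1,1]$. As in (3.2), it sends $1$ to $(t+1)/(t-1)$. Thus $e^{-g_\Sigma(1)}=q(t)$, and (3.6) proves (i).

*Proof of (ii).* Here $R_1=R_2=R=\sqrt\kappa$. Let $L$ be a large constant depending on $\theta$ and $\theta'$, and let $R\ge4L^2$. We show that every

$$\zeta=|\zeta|e^{\mathbf i\psi},\qquad L\le|\zeta|\le R/L,\qquad|\psi|\le\theta', \tag{3.7}$$

is an eigenvalue of $Z$ for a block of order two. Put $u=\cos\psi/|\zeta|$ and $v=1/R$, and take

$$\widehat T=\operatorname{diag}(u,1/v),\qquad\widehat S=\frac{\widehat T^{1/2}ww^T\widehat T^{1/2}}{1-\|w\|^2},\qquad w\in\mathbb R^2 .$$

For large $L$ we have $1/R\le u\le1/L$. Condition (2.2) holds whenever $\|w\|\le\sin\theta$.

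Let $a_1=1-(1-u^2)w_1^2$ and $a_2=(1-v^2)w_2^2/v$. From (2.3) and $\det Z=\det(I+\widehat S\widehat T)\det E$, we find

$$\operatorname{tr}Z=a_1/u+v+a_2,\qquad\det Z=(va_1+a_2)/u .$$

These equal $2\operatorname{Re}\zeta$ and $|\zeta|^2$ when

$$a_1=\frac{\cos^2\psi-uv}{1-uv},\qquad a_2=\frac{\cos^2\psi-uva_1}u .$$

For large $L$ we have $0\le a_1\le1$ and $0\le a_2\le|\zeta|$. Hence these values correspond to a real vector $w$, and

$$\|w\|^2\le\frac{\sin^2\theta'}{(1-uv)(1-u^2)}+\frac1{L(1-v^2)}\le\sin^2\theta .$$

The set (3.7) contains the circular lens with vertices $L$ and $R/L$ and half-angle $\theta'$. The function $\big((\zeta-L)/(\zeta-R/L)\big)^{\gamma(\theta')}$ maps the exterior of the lens onto the right half-plane. It sends $\infty$ to $1$ and $-1$ to

$$m=\Big(\frac{1+L}{1+R/L}\Big)^{\gamma(\theta')}.$$

Let $\Sigma$ be the image of the lens under $\nu=(\zeta-1)/(\zeta+1)$. Conformal invariance gives $g_\Sigma(1)=2\operatorname{artanh}m\le c_0R^{-\gamma(\theta')}$. Now apply (3.6). $\square$

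Combining the two theorems answers the parameter question in the worst-case sense.

**Corollary 3.1.** *Fix $\mu_{\min}$, $\mu_{\max}$ and $\alpha$, and take worst cases over systems of all orders.*

*(i) For weighted GMRES, and for Euclidean GMRES with $P=I$,*
$$\lim_{k\to\infty}(\sup\mathrm{RES}_k)^{1/k}=q(\kappa_\alpha).$$
*This factor is minimized exactly for $\alpha\in[\mu_{\min},\mu_{\max}]$.*

*(ii) Let $\kappa\ge4$, $\chi_0\ge1$, $0<\varepsilon<1$ and $N_0=\min\{\sqrt{R\chi_0},\sqrt{\kappa_\alpha}\}$. The least $k$ for which weighted GMRES guarantees $\mathrm{RES}_k\le\varepsilon$ on all systems with $\chi\le\chi_0$ satisfies*
$$\tfrac15N_0\ln(1/\varepsilon)\le k\le2+11N_0\ln(2/\varepsilon).$$

*(iii) Under (2.2), with $\alpha=\sqrt{\mu_{\min}\mu_{\max}}$, weighted GMRES reaches $\mathrm{RES}_k\le\varepsilon$ in $O_\theta\big(\kappa^{\pi/(4(\pi-\theta))}\ln(2/\varepsilon)\big)$ steps. No smaller exponent of $\kappa$ is valid.*

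**Proof.** Only the lower bound in (ii) needs a calculation. In Theorem 3.2(i) we have $t\ge N_0^2/3$ and $t\ge R\ge\sqrt\kappa\ge2$. Hence

$$\ln(1/q(t))=2\operatorname{artanh}t^{-1/2}\le2.5/\sqrt t\le5/N_0.\qquad\square$$

**Remark 3.1.** The HSS preconditioner behaves differently. For scalar blocks, its iteration matrix has the eigenvalues $\frac{\alpha-T}{\alpha+T}\cdot\frac{\alpha\mp\mathbf iW}{\alpha\pm\mathbf iW}$. Their closure contains the circle of radius $(R-1)/(R+1)$. The proof of (3.6) shows that Euclidean GMRES with HSS needs at least of order $R$ steps per digit in the worst case as $R\to\infty$, even for commuting data. For such data, MNB needs $O(\sqrt R)$ steps per digit.

## 4. Examples and applications

**Example 4.1.** Take $P=I$, $\alpha=1$ and

$$T=\begin{bmatrix}1/2&0\\0&2\end{bmatrix},\qquad W=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.\qquad\text{Then}\qquad G=\frac19\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

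By Lemma 2.1, $\mathcal P_{MNB}^{-1}\mathcal A$ has the eigenvalues $\frac12\pm\frac{\mathbf i}{18}$. So the real inclusion in [3, Theorem 3.1(ii)] needs an additional hypothesis. The convergence theorem of [3] is unaffected.

**Example 4.2.** On a fixed bounded domain in $\mathbb R^d$, take the standard $(2d+1)$-point finite difference matrices

$$T\ \text{ for }\ -\nabla\cdot(a\nabla)+c,\qquad W\ \text{ for }\ -\nabla\cdot(\varphi a\nabla)-\omega^2m .$$

We use mesh size $h\le1/2$, zero Dirichlet values, and edge midpoints for the diffusion coefficients. Assume that $a$ and $m$ lie between positive constants, $c$ is bounded and nonnegative, and $\varphi$ is bounded and Lipschitz. No smoothness of $a$, $c$ or $m$ is required. Constant coefficients give the model problem behind [3, Example 4.1]. In general, $W$ and $T$ do not commute.

**Theorem 4.1.** *In Example 4.2, take $P=I$ and $\alpha=\sqrt{\mu_{\min}\mu_{\max}}$, and let $0<\varepsilon<1$. Euclidean GMRES reaches $\mathrm{RES}_k\le\varepsilon$ in $O\big(h^{-1/2}\ln(1/(h\varepsilon))\big)$ steps, with a constant independent of $h$ and of the frequency $\omega$.*

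**Proof.** We write $\lesssim$ for bounds independent of $h$ and $\omega$. The discrete Poincaré inequality gives $\mu_{\min}\gtrsim1$, so $\kappa\lesssim h^{-2}$. By Theorem 3.1(ii), it suffices to show that $\chi\lesssim1$. The real part of $(T-\mathbf iW)^{-1}$ is $(T+WT^{-1}W)^{-1}$, and hence

$$\chi\le\|T(W+\mathbf iT)^{-1}\| .$$

Let $\Phi$ and $M$ be the diagonal matrices of nodal values of $\varphi$ and $m$. Then $W=\Phi T-\omega^2M+L$, where

$$(Lv)_i=h^{-2}\sum_{j\sim i}(\varphi_{ij}-\varphi_i)a_{ij}(v_i-v_j)-\varphi_ic_iv_i .$$

Since $|\varphi_{ij}-\varphi_i|\lesssim h$, the Cauchy–Schwarz inequality gives $\|Lv\|^2\lesssim v^*Tv$.

Suppose that $(W+\mathbf iT)v=f$. Then $v^*Tv\le\|v\|\|f\|$, so $v^*Tv\lesssim\|f\|^2$. The vector

$$z=(\Phi+\mathbf iI)^{-1}(f-Lv)=Tv-\omega^2(\Phi+\mathbf iI)^{-1}Mv$$

therefore satisfies $\|z\|\lesssim\|f\|$. Moreover,

$$\operatorname{Im}v^*z=\omega^2v^*M(I+\Phi^2)^{-1}v\gtrsim\omega^2\|v\|^2 .$$

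It follows that $\omega^2\|v\|\lesssim\|f\|$, and then $\|Tv\|\lesssim\|f\|$. $\square$

If $\varphi$ is merely bounded and $\omega$ is fixed, then (2.2) holds with $\theta$ independent of $h$. Theorem 3.1(iii) gives $O\big(h^{-\gamma(\theta)}\ln(1/(h\varepsilon))\big)$ steps, where $\gamma(\theta)<1$.

**Example 4.3.** Consider ADMM with penalty parameter $\beta>0$ for

$$\min_{x,z}\ \tfrac12x^THx-f_1^Tx-f_2^Tz\qquad\text{subject to}\qquad A_1x+A_2z=f_3 .$$

Here $H$ is SPD, $A_1$ has full row rank, and $A_2\in\mathbb R^{n\times m}$ has full column rank. Let $D=(A_1H^{-1}A_1^T)^{-1}$ have eigenvalues $d_1\ge\dots\ge d_n$, and put $\kappa=d_1/d_n$. Let the columns of $Q$ be an orthonormal basis of the range of $A_2$, and define

$$K(\beta)=(2QQ^T-I)\,C(D/\beta).$$

Zhang and White [19, Proposition 6] proved that the relative residual of GMRES-accelerated ADMM after $k+2$ steps is at most $c_*\delta_k(K(\beta))$. Their explicit prefactor $c_*$ depends on the data and on $\beta$, but not on $k$. The rate is therefore controlled by

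$$k_\varepsilon(\beta)=\min\{k:\ \delta_k(K(\beta))\le\varepsilon\},\qquad0<\varepsilon<1 .$$

**Theorem 4.2.** *Let $D$ be any SPD matrix of order $n$.*

*(i) For every $Q$ and every $\beta>0$,*
$$k_\varepsilon(\beta)\le1+11\sqrt\kappa\ln(2/\varepsilon).$$
*If $d_n\le\beta\le d_1$, then also $\delta_k(K(\beta))\le14\sqrt\kappa\,q(\kappa)^k$.*

*(ii) Let $m$ be uniform on $\{1,\dots,n\}$, and let the range of $Q$ be a uniformly distributed subspace of dimension $m$. For $0<\eta<1$, put $\Lambda=\eta^{-3}\ln(e\kappa)$. With probability at least $1-\eta$, simultaneously for all $\varepsilon$ and $\beta$,*

$$k_\varepsilon\big(\sqrt{d_1d_n}\big)\le c_0\Lambda\,\kappa^{1/4}\ln\frac2\varepsilon,\qquad k_\varepsilon(\beta)\le c_0\Lambda^2\max\Big\{\frac\beta{d_m},\frac{d_m}\beta\Big\}^{1/2}\ln\frac2\varepsilon,$$

*where $c_0$ is an absolute constant.*

**Proof.** Put $\widehat T=D/\beta$ and $\widehat S=\tau(I-QQ^T)$, and let $\tau\to\infty$. Then $G\to K(\beta)$ and

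$$E\to\beta Q(Q^TDQ)^{-1}Q^T .$$

Relations (2.3) and (2.4) pass to the limit. There $E\widehat T$ is the $D$-orthogonal projector onto the range of $Q$, and $\chi$ is its norm. Such scaled projectors were studied by Stewart [16].

(i) For $d_n\le\beta\le d_1$, apply Lemma 3.2, and apply Lemma 3.1(i) with $s=\min\{R_1,R_2\}$, so that $Rs=\kappa$.

For other $\beta$, write $C(\widehat T)=\pm C_0$ with $0\prec C_0\prec I$, and put $J=\pm(2QQ^T-I)$ with the same sign. For every polynomial $p$,

$$Kp(K)=JC_0^{1/2}p(K_0)C_0^{1/2},\qquad K_0=C_0^{1/2}JC_0^{1/2}.$$

The matrix $K_0$ is symmetric, and its singular values lie between the extreme eigenvalues of $C_0$. Since $1-C(t)^2=4t/(1+t)^2$, the SPD matrix $I-K_0^2$ has condition number at most $\kappa$. A Chebyshev polynomial in $1-\nu^2$ gives

$$\delta_{2j+1}(K)\le2q(\kappa)^j\le2e^{-2j/\sqrt\kappa}.$$

So $k_\varepsilon(\beta)\le3+\sqrt\kappa\ln(2/\varepsilon)$, which implies the claim.

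(ii) By rotation invariance, assume $D=\operatorname{diag}(d_1,\dots,d_n)$. Put

$$\xi=\eta/4,\qquad l=\Big\lfloor\frac{\xi n}{2\ln(e\kappa)}\Big\rfloor,\qquad\sigma=\frac{\xi^3}{4e\ln(e\kappa)},\qquad d_+=d_{m-l},\qquad d_-=d_{m+l},$$

with indices clipped to $[1,n]$. Each increment $\ln(d_j/d_{j+1})$ contributes to $\ln(d_+/d_-)$ for at most $2l$ values of $m$. Hence $\mathbb E\ln(d_+/d_-)\le\xi$. By Markov's inequality,

$$d_+\le e\,d_- \tag{4.1}$$

except with probability $\xi$.

Given $m$, write $Q=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times m$ standard Gaussian matrix. We use two standard estimates.

- Since $\mathbb E\|\Gamma\|\le2\sqrt n$, we have $\|\Gamma\|\le2\sqrt n/\xi$ except with probability $\xi$.
- Suppose the dimensions of a standard Gaussian matrix are at most $n$ and differ by $l$. Then its smallest singular value is at least $\xi(l+1)/(e\sqrt n)$, except with probability $\xi^{l+1}$ [8, Proposition A.3]. For a single row or column $z$, this follows from the Chernoff bound $\Pr(\|z\|\le u\sqrt{l+1})\le(u\sqrt e)^{l+1}$.

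Let $Q_1$ consist of the first $\max\{m-l,0\}$ rows of $Q$, and $Q_2$ of the first $\min\{m+l,n\}$ rows. With probability at least $1-4\xi$, inequality (4.1) holds and both matrices have smallest singular value at least $\sigma$. Indeed, $\xi^2(l+1)/(2en)\ge\sigma$. No estimate is needed if $Q_1$ is empty or $Q_2=Q$. We work on this event.

The bound for $Q_2$ gives $Q^TDQ\succeq d_-\sigma^2I$. Given a unit vector $y$, the bound for $Q_1$ gives a vector $z_0$ with $\|z_0\|\le1/\sigma$ such that $y-Qz_0$ vanishes on the rows of $Q_1$. Let $Qz$ be the $D$-orthogonal projection of $y$. With $\|v\|_D^2=v^TDv$, Pythagoras' theorem gives

$$\|y-Qz\|_D^2+\|Q(z-z_0)\|_D^2=\|y-Qz_0\|_D^2\le4d_+/\sigma^2 .$$

Together with (4.1), this yields $\|z\|\le1/\sigma+2\sqrt e/\sigma^2$. Also, $y^TFy=\|y-Qz\|_D^2/\beta$ and $d_-\le d_m\le d_+$. With $s_0=16/\sigma^2=O(\Lambda^2)$, we conclude that

$$\chi\le s_0,\qquad\|E\|\le s_0\,\beta/d_m,\qquad\|F\|\le s_0\,d_m/\beta .$$

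Now apply (2.4) and Lemma 3.1(i). For $\beta=\sqrt{d_1d_n}$, use $R=\sqrt\kappa$ and $s=\min\{s_0,\sqrt\kappa\}$. For general $\beta$, use $R=s_0\max\{\beta/d_m,d_m/\beta\}$ and $s=s_0$. $\square$

Part (i) proves the rate suggested in [19], without an eigenvector assumption. Part (ii) proves the fourth-root law observed in [18] for this random model, up to a logarithm and for an arbitrary spectrum of $D$. It also shows that in this model the choice $\beta=d_m$ needs only $O(\ln^2(e\kappa))$ steps per digit, for fixed $\eta$.

## 5. Concluding remarks

The MNB preconditioned matrix need not have real eigenvalues, but its worst-case GMRES convergence can still be determined. Without information on $W$, all parameters in the spectral interval of $P^{-1}T$ give the same convergence factor. When the coupling constant is bounded and $\kappa\ge4$, the geometric mean is worst-case optimal up to a constant factor and gives the fourth-root rate. Thus $\kappa$ and $\chi$ together provide a criterion for comparing choices of $P$.

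All results assume exact arithmetic, exact inner solves and no restarts. They count outer steps only, and no numerical experiments are reported. The lower bounds concern general matrices, and we have not shown that the exponent in Corollary 3.1(iii) is attained by discretized differential operators. That question, and the effect of inexact inner solves, are not settled here.
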